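# Closed-Loop Generalization in Batch Reinforcement Learning: $n$ Samples Last $n^2$ Steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** A policy learned from a fixed dataset chooses the states on which it will be tested, so these states depend on the dataset. We determine the statistical price of this feedback. For systems with known dynamics, an unknown noise law and optimal values of bounded span, $\tilde\Theta(\min\{\sqrt H,\log|\mathcal S|\})$ samples are necessary and sufficient to act with small constant loss per step for $H$ steps. The upper bound uses the mutual information between the dataset and the deployed trajectory. The lower bound holds for every learning algorithm, even with two actions and optimal values that do not depend on the state. A related construction shows that $O(n^2)$ adaptive statistical queries defeat every mechanism with $n$ samples, even when the analyst is deterministic, public and given no private knowledge of the distribution. This settles, up to logarithmic factors, the query complexity of Bayesian and balanced adaptive data analysis at constant accuracy.

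**Keywords:** reinforcement learning; generalization; mutual information; adaptive data analysis; minimax lower bounds

## 1. Introduction

Information-theoretic bounds control generalization through the information that an algorithm's output carries about its input [1–3]. Liu [4] developed such bounds for the empirical Bellman error in batch reinforcement learning (batch RL). There, as in [5], the error is measured under the data distribution, and a concentrability assumption transfers it to the states that the policy visits. In closing, Liu asks what mutual information can say when the output of learning influences its inputs.

This feedback is already present when a batch policy is deployed. Each action reveals something about the dataset, and the state can remember it. An estimate that is accurate at every fixed state may therefore be inaccurate at the states actually reached. We ask how long a policy learned from $n$ samples can remain good.

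To separate this question from poor coverage, we use the standard model of data-driven control: the dynamics are a known function of a noise variable with unknown law [6–8]. One sample then provides a transition at every state–action pair. When optimal values have bounded span, planning with fresh samples at each step [9] uses $O(H)$ samples. Uniform convergence uses about $\log|\mathcal S|$. We prove three results.

- **Upper bound.** $O(\min\{\sqrt H,\log|\mathcal S|\})$ samples suffice (Theorem 3). In contrast, solving the empirical model exactly can require $\Omega(H)$ samples.
- **Lower bound.** This rate is optimal up to logarithmic factors, among all algorithms (Theorem 4). This is our main result.
- **Public analysts.** The $n^2$ barrier of adaptive data analysis holds for an analyst with no secrets (Theorem 5).

The upper bound adapts known tools from adaptive data analysis [1,10–12]. The known lower bounds in that field [13,14] do not carry over, because their analyst holds secret keys. A fully observed environment with known dynamics has nowhere to keep a key. Elder [15] raised the question of whether the barrier survives without this asymmetry. Nissim, Stemmer and Tsfadia [16] proved that it does for efficient mechanisms, under a public-key assumption. To our knowledge, the unconditional question was open.

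Our constructions replace encryption by *erasure*. The system moves to states at which the training samples are blank, while most of the population is not.

## 2. Preliminaries

### 2.1. Batch Reinforcement Learning with Exogenous Noise

State, action and noise spaces are finite, and $A=|\mathcal A|\ge2$. Logarithms are natural.

**Definition 1** (System). *A system consists of sets $\mathcal S,\mathcal A,\Xi$, an initial state $s_1$, a horizon $H$, and maps*
$$F:\mathcal S\times\mathcal A\times\Xi\to\mathcal S,\qquad R:\mathcal S\times\mathcal A\times\Xi\to[0,1].$$
*A law $\mathcal D$ on $\Xi$ turns it into a Markov decision process (MDP). At step $h$, an independent $\xi_h\sim\mathcal D$ gives the reward $r_h=R(s_h,a_h,\xi_h)$ and the state $s_{h+1}=F(s_h,a_h,\xi_h)$.*

The learner knows the system, receives $Z\sim\mathcal D^n$ and outputs a policy. Both the learner and the policy may be randomized. Our upper bound uses Markov policies. Our lower bounds also allow the policy to use all of its past states, actions and rewards. The deployed policy does not observe $\xi_h$ itself.

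Let $Q_j$ and $V_j$ be the optimal values with $j$ steps to go. Thus $V_0=0$ and
$$Q_j(s,a)=\mathbb E_{\xi\sim\mathcal D}\big[R(s,a,\xi)+V_{j-1}(F(s,a,\xi))\big],\qquad V_j(s)=\max_aQ_j(s,a).$$

**Definition 2** (Span). *The span of $\mathcal D$ is $\max_{j\le H}\max_{s,s'}|V_j(s)-V_j(s')|$.*

Bounded span says that no state is irrecoverably worse than another. When the span is zero, maximizing the immediate expected reward is optimal.

### 2.2. Closed-Loop Generalization

Let $\tau=(s_1,a_1,r_1,\dots,s_H,a_H,r_H)$ be a trajectory of the learned policy in the true MDP.

**Definition 3** (Suboptimality and sample complexity). *The suboptimality of a learner is*
$$\mathrm{SubOpt}=V_H(s_1)-\mathbb E\sum_{h=1}^Hr_h,$$
*where the expectation includes the dataset. Let $n^*(H,S,A,B,\epsilon)$ be the least $n\ge1$ with the following property. For every system with horizon $H$, at most $S$ states and $A$ actions, some learner has $\mathrm{SubOpt}\le\epsilon H$ for every $\mathcal D$ of span at most $B$.*

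### 2.3. Mutual Information

We write $I(X;Y)=D_{\mathrm{KL}}(P_{X,Y}\|P_X\otimes P_Y)$. Besides textbook concentration inequalities [17], we use the following standard bound [1,2].

**Lemma 1.** *Let $\tilde Y$ be a copy of $Y$ independent of $X$, and let $c\ge1$. If $\mathbb Ee^{tg(X,\tilde Y)}\le c\,e^{t^2\sigma^2/2}$ for all $t>0$, then*
$$\mathbb Eg(X,Y)\le\sigma\sqrt{2(I(X;Y)+\log c)}.$$

**Proof.** The Donsker–Varadhan inequality gives $t\,\mathbb Eg(X,Y)\le I(X;Y)+\log c+t^2\sigma^2/2$. Optimize over $t$. □

## 3. Generalization Bounds via the Information in a Trajectory

This section applies to any finite-horizon MDP and any dataset of i.i.d. samples. Let $q_h(s,a)$ be fixed target values and let $\hat q_h(s,a)$ be estimates computed from $Z$.

**Theorem 1.** *Suppose that for each fixed $(h,s,a)$, the variable $\hat q_h(s,a)$ is $\sigma$-subgaussian and $|\mathbb E\hat q_h(s,a)-q_h(s,a)|\le\zeta$. Then, along the trajectory of any policy learned from $Z$,*
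$$\mathbb E\max_a|\hat q_h(s_h,a)-q_h(s_h,a)|\le\zeta+\sigma\sqrt{2\big(I(s_h;Z)+\log 2A\big)}.$$

**Proof.** Let $g(s,Z)=\max_a|\hat q_h(s,a)-\mathbb E\hat q_h(s,a)|$. For each fixed $s$, we have $\mathbb Ee^{tg(s,Z)}\le2Ae^{t^2\sigma^2/2}$. Apply Lemma 1 and add the bias. □

The relevant information is that of the *visited state*. It is at most $\log|\mathcal S|$. It is also at most $\log C$ if the state distribution of every policy has density at most $C$ with respect to one fixed distribution. Concentrability is therefore one way to bound it. The learner can also bound it directly, even when the policy as a whole reveals the entire dataset.

**Lemma 2.** *Let $Z$ consist of $k$ independent blocks. Suppose that replacing one block changes each $\hat q_h(s,a)$ by at most $\Delta$. The policy $\pi_h(a\mid s)\propto e^{\beta\hat q_h(s,a)}$ satisfies*
$$I(\tau;Z)\le kH\beta^2\Delta^2/2.$$

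**Proof.** Let $Z^{(i)}$ be $Z$ with block $Z_i$ resampled, and let $\pi'$ be the resulting policy. At a fixed state, the logits change by a function $g$ of the action with $|g|\le\beta\Delta$. By Hoeffding's lemma,
$$D_{\mathrm{KL}}\big(\pi_h(\cdot\mid s)\,\|\,\pi'_h(\cdot\mid s)\big)=\log\mathbb E_\pi e^{g}-\mathbb E_\pi g\le\beta^2\Delta^2/2.$$
By the chain rule, the divergence between the two trajectory laws is at most $H\beta^2\Delta^2/2$. Independence of the blocks and convexity of the divergence give
$$I(\tau;Z)\le\sum_{i=1}^kI(\tau;Z_i\mid Z_{-i})\le\sum_{i=1}^k\mathbb E\,D_{\mathrm{KL}}\big(P_{\tau\mid Z}\|P_{\tau\mid Z^{(i)}}\big).\qquad\square$$

We can now turn any estimator with small pointwise bias into a policy with a closed-loop guarantee.

**Theorem 2.** *Suppose that an estimator of $q$ uses $m$ samples, takes values in $[0,M]$ and has bias at most $\zeta$ at every fixed $(h,s,a)$. Let $\hat q$ be its average over $k$ disjoint blocks of $m$ samples. Given $\eta>0$, let $\pi_h(a\mid s)\propto e^{\beta\hat q_h(s,a)}$ with $\beta=\eta^{-1}\log A$. Then $I(\tau;Z)\le H\beta^2M^2/(2k)$. Moreover, if*
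$$k\ge\frac{2M^2}{\eta^2}\min\big\{\log(2A|\mathcal S|),\ 2\sqrt H\log 2A\big\},\tag{1}$$
*then for every $h$,*
$$\mathbb E\big[\max_aq_h(s_h,a)-q_h(s_h,a_h)\big]\le2\zeta+2\eta.$$

**Proof.** The first claim is Lemma 2 with $\Delta=M/k$. The softmax distribution maximizes the expectation of $\hat q_h$ plus $\beta^{-1}$ times the entropy. It therefore loses at most $\beta^{-1}\log A=\eta$ against the maximum of $\hat q_h$. By Theorem 1 with $\sigma=M/(2\sqrt k)$, the quantity to be bounded is at most
$$\eta+2\zeta+\sqrt{2M^2\big(I(s_h;Z)+\log2A\big)/k}.$$
If the first term attains the minimum in (1), then $I(s_h;Z)\le\log|\mathcal S|$ bounds the square root by $\eta$. Otherwise, use $I(s_h;Z)\le I(\tau;Z)$. The expression under the root is then at most $\eta^2/16+\eta^2/2$. □

## 4. The Sample Complexity of Closed-Loop Batch RL

### 4.1. Upper Bound

Our estimator is sparse sampling [9], with the samples shared within each level. Take independent samples $\xi_{j,i}\sim\mathcal D$ for $j\le\ell$ and $i\le b$. Set $\tilde V_0=0$ and
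$$\tilde Q_j(s,a)=\frac1b\sum_{i=1}^b\big[R(s,a,\xi_{j,i})+\tilde V_{j-1}(F(s,a,\xi_{j,i}))\big],\qquad\tilde V_j(s)=\max_a\tilde Q_j(s,a).$$

**Lemma 3.** *If the span is at most $B$ and $j\le\ell\le H$, then*
$$0\le\mathbb E\tilde Q_j(s,a)-Q_j(s,a)\le(B+1)\sqrt{\frac{\ell(\ell-1)\log A}{2b}}.$$

**Proof.** The lower bound follows by induction from Jensen's inequality and the independence of the levels.

For the upper bound, fix $t>0$. Let $u_j=\max_{s,a}\mathbb Ee^{t(\tilde Q_j-Q_j)(s,a)}$ and $\sigma=(B+1)/(2\sqrt b)$. We can write
$$(\tilde Q_j-Q_j)(s,a)=X+\frac1b\sum_{i=1}^b(\tilde V_{j-1}-V_{j-1})(F(s,a,\xi_{j,i})),$$
where $X$ is centered, $\sigma$-subgaussian and determined by level $j$. Condition on level $j$, and use convexity of the exponential together with $\tilde V-V\le\max_a(\tilde Q-Q)$. This gives $u_1\le e^{t^2\sigma^2/2}$ and $u_j\le Ae^{t^2\sigma^2/2}u_{j-1}$. Hence the bias is at most $(j-1)\log(A)/t+jt\sigma^2/2$. Optimize over $t$. □

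**Theorem 3.** *For all $B\ge0$ and $\epsilon\in(0,1)$,*
$$n^*(H,S,A,B,\epsilon)=O\Big((B+1)^7\epsilon^{-9}\log^2(2A)\,\min\{\sqrt H,\log2S\}\Big).$$
*For $B=0$, the factor in front of the minimum can be replaced by $\epsilon^{-2}\log 2A$.*

**Proof.** Let $\eta=\epsilon/5$ and $\ell=\min\{H,\max\{1,\lceil B/\eta\rceil\}\}$. Let $b\ge1$ be the least integer for which the bound in Lemma 3 is at most $\eta$.

Cut the horizon into segments of length $\ell$, the last possibly shorter. If $j$ steps of the current segment remain at step $h$, including that step, let $q_h=Q_j$. Apply Theorem 2 to the estimators $\tilde Q_j$, with $m=\ell b$, $M=\ell$ and $\zeta=\eta$. At every step,
$$\mathbb E[V_j(s_h)-Q_j(s_h,a_h)]\le4\eta.$$

Consider a segment of length $j$ that starts at $s$, ends at $s'$ and is followed by $t$ further steps. By telescoping, its expected reward is at least $\mathbb EV_j(s)-4\eta j$. Also,
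$$V_{j+t}(s)\le V_j(s)+\max V_t\le V_j(s)+V_t(s')+B\,\mathbf 1[t>0].$$
There are at most $H/\ell$ segments with $t>0$, and $B/\ell\le\eta$ if there is one. Summing over the segments gives $\mathrm{SubOpt}\le5\eta H$. The sample size is $\ell bk$, with $k$ given by (1). When $B=0$, we have $\ell=b=1$. □

**Remark 1.** Solving the empirical model exactly is quadratically worse. Let $H$ be even. In the first $H/2$ steps, the reward is $1/2$ and the actions write a binary word $w$ into the state. In each remaining step, one action pays $1/2$ and the other pays $\xi(w)$, where the coordinates $\xi(w)$ are independent Bernoulli$(1/4)$ variables. The span is zero. If $n\le H/8$, then with probability at least $1-\exp(-2^{H/4})$, some coordinate equals one in all $n$ samples. Every empirically optimal policy then loses $H/8$.

### 4.2. Good Actions Reveal the Data

Both lower bounds in this section use the following one-step problem. Fix $n\ge1$ and let $\alpha=1/\log(en)$. Draw a *risky action* $\theta$ uniformly from $\{-1,1\}$, and independently draw $p\sim\mathrm{Beta}(\alpha,\alpha)$. An *entry* is $x=\theta b$, where $b\sim\mathrm{Bernoulli}(p)$. Action $a\in\{-1,1\}$ *fails* on $x$ if $x=a$. Thus $-\theta$ never fails.

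**Lemma 4.** *Let $X=(\theta b_1,\dots,\theta b_m)$ consist of $0\le m\le n$ entries, independent given $(\theta,p)$, and let $K=\sum_ib_i$. Fix an action $a$ and put $\rho=\mathbf 1[a=\theta]$. Then:*

*(i) $\mathbb E[\rho\,(mp-K)\mid X]=\alpha\,\mathbb E[\rho\,(1-2p)\mid X]$;*

*(ii) $\mathbb E[\rho\mid X]=1/2$ when $K=0$;*

*(iii) $\mathbb P(K=0)\ge1/(2e)$.*

**Proof.** Given $X$, the variables $\theta$ and $p$ are independent. The former is uniform if $K=0$ and is known otherwise, which gives (ii). The latter has law $\mathrm{Beta}(\alpha+K,\alpha+m-K)$, so $(m+2\alpha)\mathbb E[p\mid X]=K+\alpha$. This gives (i). Claim (iii) is trivial for $m=0$. For $m\ge1$,
$$\mathbb P(K=0)=\prod_{j=0}^{m-1}\frac{\alpha+j}{2\alpha+j}\ge\frac12\exp\Big(-\alpha\sum_{j=1}^{m-1}\frac1j\Big)\ge\frac1{2e}.\qquad\square$$

Part (i) is a fingerprinting identity for Beta priors; see [18,19]. With (ii) and (iii), it shows that a rule which rarely fails must fail slightly less often on its own data than on the population.

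For fixed $A,B,\epsilon$, the policy of Theorem 3, run with $k=\lfloor n/m\rfloor$ blocks, has $I(\tau;Z)=O(H/n)$. This amount of information is nearly necessary.

**Proposition 1.** *For every $H$ there is a two-action system with the following property. If a learner with $n$ samples has $\mathrm{SubOpt}\le H/50$ for every $\mathcal D$ of span zero, then for some such $\mathcal D$,*
$$I(\tau;Z)\ge\frac{H}{200\,n\log^2(en)}.$$

**Proof.** The state is a clock, followed by an absorbing state with reward one. The noise has one entry per step, and the reward is one unless the action fails on that entry. Draw $(\theta_h,p_h)$ independently for each step, and let $\mathcal D$ generate independent entries with these parameters. The span is zero.

Let $\theta_hb_{i,h}$ be entry $h$ of sample $i$, let $\rho_h=\mathbf 1[a_h=\theta_h]$, and set
$$g=\sum_{i,h}\rho_h(p_h-b_{i,h}).$$
The suboptimality is $\mathbb E\sum_h\rho_hp_h$. Given the dataset, $a_h$ is independent of $(\theta_h,p_h)$. Averaging over the prior, Lemma 4 gives
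$$\mathbb Eg\ge\alpha\Big(\frac H{4e}-\frac{2H}{50}\Big)\ge\frac{\alpha H}{20}.$$
For fixed parameters and fixed actions, $g$ is centered and $\sqrt{nH}/2$-subgaussian. By Lemma 1 and Jensen's inequality, $\mathbb Eg\le\sqrt{nH\bar I/2}$, where $\bar I$ is the prior average of $I(\tau;Z)$. Hence $\bar I\ge\alpha^2H/(200n)$. □

### 4.3. Lower Bound

The leak in Proposition 1 does no harm by itself. We now build a system that uses it, even though the learner knows exactly how it will be used.

**Theorem 4.** *For all $n,H\ge1$ there is a system with two actions and $\log|\mathcal S|\le250\,n\log(6H)$ such that every learner with $n$ samples has*
$$\mathrm{SubOpt}\ge\frac H{96}-110\,n\sqrt H\log^2(6H)$$
*for some $\mathcal D$ of span zero.*

**Proof.** The bound is negative if $n>\sqrt H$, so assume $n\le\sqrt H$. Set
$$\lambda=\log(6H),\quad N=3n,\quad T=\lceil100N\lambda\rceil,\quad J=\Big\lfloor\frac H{2T}\Big\rfloor,\quad L=\sqrt{2H\lambda}.$$

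*Step 1: the system.* A *key* is a triple $(j,W,t)$ with $j\in[J]$, $W\subseteq[N]$ and $t\in[T]$. A noise value is a pair $(i,x)$, where $i\in[N]$ and $x$ is a table assigning an element of $\{-1,0,1\}$ to each key.

The system keeps an active set $W$, initially $[N]$, and counters $\Lambda_1,\dots,\Lambda_N$, initially zero and capped at $H$. It runs $J$ rounds. Round $j$ has three parts.

1. *Decisions ($T$ steps).* At step $t$, with action $a_t\in\{-1,1\}$ and noise $(i,x)$, the reward is $1-\mathbf 1[x(j,W,t)=a_t]$. The action is stored until the end of the round.
2. *Audit ($T$ steps).* Actions are ignored and the reward is one. If the noise is $(i,x)$ and $i$ has not yet appeared in this audit, then $\Lambda_i$ increases by $\sum_{t\le T}\mathbf 1[x(j,W,t)=a_t]$.
3. *Removal (part of the last audit transition).* Let $\mathrm{med}$ be the lower median of $(\Lambda_i)_{i\in W}$. Every $i$ with $\Lambda_i<\mathrm{med}-2L$ is removed from $W$.

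After round $J$ the system is absorbed, with reward one. The state consists of a clock, $W$, the counters, the stored actions and the set of audited indices. Thus
$$|\mathcal S|\le(H+1)^{N+1}2^{2N+T}\le e^{250n\lambda}.$$

*Step 2: the prior on $\mathcal D$.* Independently for each key $(j,W,t)$, draw $(\theta,p)$ as in Section 4.2, and then independent $b_i\sim\mathrm{Bernoulli}(p)$ for $i\in W$. Call these the *hidden variables* of the key. Define $N$ tables by
$$x_i(j,W,t)=\begin{cases}\theta b_i,&i\in W,\\0,&i\notin W.\end{cases}$$
Let $\mathcal D$ be uniform on $(1,x_1),\dots,(N,x_N)$. At each key the action $-\theta$ earns reward one with certainty. Hence $V_j\equiv j$, the span is zero, and the suboptimality equals the expected number of failures. From now on, expectations include the prior.

*Step 3: the posterior.* Let $O\subseteq[N]$ be the set of indices in the dataset. It is independent of the tables, and $|O|\le n$. The dataset reveals exactly the tables $x_i$ with $i\in O$. Given the dataset, the hidden variables of different keys remain independent.

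Consider a decision step. Condition on the dataset, the learner's randomness, the past noise indices, the hidden variables of all previously visited keys, and all actions up to and including the current one. These determine the past trajectory and the current key, because the system has so far read the tables only at previously visited keys. No key is visited twice. The hidden variables of the current key therefore have the same law as they do given the dataset alone.

Consequently, Lemma 4(i) and (ii) apply at each decision step, with $m=|O\cap W|$ and $K=\sum_{i\in O\cap W}b_i$. If we also condition on $(\theta,p)$, the variables $b_i$ for $i\in W\setminus O$ are still Bernoulli$(p)$.

Below, $\rho,p,b_i,W$ refer to the decision step in question, and $\sum_{\le j}$ runs over the decision steps of the first $j$ rounds. Define
$$C_j=\sum_{\le j}\rho\,p,\qquad\Gamma_{i,j}=\sum_{\le j}\mathbf 1[i\in W]\,\rho\,(p-b_i).$$
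Summing Lemma 4(i) over the steps gives
$$\mathbb E\sum_{i\in O}\Gamma_{i,J}=\alpha\Big(\mathbb E\sum_{\le J}\rho-2\,\mathbb EC_J\Big).\tag{2}$$

*Step 4: the policy often takes the risky action.* The policy can inspect future keys and try to steer $W$, so we bound all choices of $W$ at once. Fix $O$, a round $j$ and a set $W$. The events $\{K=0\}$ at the $T$ keys $(j,W,t)$ are independent. By Lemma 4(iii), each has probability at least $1/(2e)$. Their count is $\sqrt T/2$-subgaussian. Since $T\ge100N$, the expected minimum of this count over all $2^N$ sets $W$ is at least
$$\frac T{2e}-\sqrt{\frac{TN\log2}{2}}\ge\frac T8.$$
By Lemma 4(ii),
$$\mathbb E\sum_{\le J}\rho\ge\frac{JT}{16}.\tag{3}$$

*Step 5: no training table gains much before it is erased.* Let $\mathcal E$ be the event that every index appears in every audit, and that $|\Gamma_{i,j}|\le L$ for all $i\notin O$ and $j\le J$.

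For $i\notin O$, Step 3 shows that the summands of $\Gamma_{i,J}$ are martingale differences, each conditionally confined to an interval of length one. By the maximal Azuma–Hoeffding inequality and a union bound,
$$\mathbb P(\mathcal E^c)\le JNe^{-T/N}+2Ne^{-2L^2/H}\le1/H.$$

On $\mathcal E$, every index that is active in round $j$ has $\Lambda_i=C_j-\Gamma_{i,j}$ after that round's audit. We claim that no index outside $O$ is ever removed. Suppose that this holds before round $j$. At least $2n$ active indices then lie outside $O$, and at most $n$ lie inside it. A strict majority of the active counters belongs to $[C_j-L,C_j+L]$, so the median does too. For $i\notin O$ we obtain
$$\Lambda_i\ge C_j-L\ge\mathrm{med}-2L,$$
which proves the claim.

The same bound on the median shows that any index surviving round $j$ has $\Lambda_i\ge C_j-3L$, that is, $\Gamma_{i,j}\le3L$. Its last active round adds at most $T$ to this quantity, and later rounds add nothing. So $\Gamma_{i,J}\le3L+T$ on $\mathcal E$. Since $\Gamma_{i,J}\le H$ always,
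$$\mathbb E\sum_{i\in O}\Gamma_{i,J}\le n(3L+T+1).\tag{4}$$

*Step 6: conclusion.* Equations (2)–(4) give
$$\mathbb EC_J\ge\frac{JT}{32}-\frac{n(3L+T+1)}{2\alpha}.$$
Count only the failures whose noise index lies in $W\setminus O$. On $\mathcal E$, this set always has at least $2N/3$ elements. By Step 3 and $C_J\le H$,
$$\mathbb E\,\mathrm{SubOpt}\ge\mathbb E\sum_{\le J}\frac{|W\setminus O|}{N}\rho\,p\ge\frac23\,\mathbb E[C_J\mathbf 1_{\mathcal E}]\ge\frac23(\mathbb EC_J-1).$$
Using $JT\ge H/2-T$, we obtain
$$\mathbb E\,\mathrm{SubOpt}\ge\frac H{96}-\frac T{48}-\frac23-\frac{n(3L+T+1)}{3\alpha}.$$
Finally, $T\le301\sqrt H\lambda$, $3L+T+1\le307\sqrt H\lambda$ and $1/\alpha\le\lambda$. The subtracted terms total at most $110\,n\sqrt H\lambda^2$. Some $\mathcal D$ has suboptimality at least the prior average. □

**Corollary 1.** *Fix $A\ge2$, $B\ge0$ and $0<\epsilon\le1/200$. There are constants $c,C>0$ such that for all $H$ and $S$,*
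$$c\min\Big\{\frac{\sqrt H}{\log^2(6H)},\frac{\log S}{\log(6H)}\Big\}\le n^*(H,S,A,B,\epsilon)\le C\min\{\sqrt H,\log2S\}.$$

**Proof.** The upper bound is Theorem 3. For the lower bound, suppose that $250\,n\log(6H)\le\log S$ and $110\,n\sqrt H\log^2(6H)\le H/200$. Then Theorem 4 gives $\mathrm{SubOpt}>H/200$. If $A>2$, duplicate an action. □

## 5. Adaptive Data Analysis with a Public Analyst

In adaptive data analysis, a mechanism receives $n$ independent samples from a distribution $\mathcal D$ on $\mathcal X$. An analyst asks queries $q:\mathcal X\to[-1,1]$, each chosen after seeing the earlier answers. The mechanism must estimate each $\mathbb E_{\mathcal D}q$. At constant accuracy, it can answer $\tilde\Omega(n^2)$ queries [10,11].

**Definition 4** (Public analyst). *An analyst is public if each query is a fixed deterministic function of the previous answers. This function is known to the mechanism and does not depend on $\mathcal D$.*

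A public analyst, together with a public prior on $\mathcal D$, is admissible both in the Bayesian model of [15] and in the balanced model of [16] without computational restrictions. It has less to work with than the system in Theorem 4, which receives fresh samples during its audits. It compensates by making the mechanism report where the median lies.

**Theorem 5.** *For every $n\ge1$ there are a finite set $\mathcal X$, a prior on distributions over $\mathcal X$, and a public analyst asking $2(720n)^2$ queries, with the following property. Every mechanism with $n$ samples gives some answer with error greater than $1/100$, with probability at least $0.99$. The mechanism may know the prior and be computationally unbounded.*

**Proof.** Let $k=(720n)^2$ and $L=4\sqrt k$. We use the convention $\mathrm{sign}(0)=1$.

*Step 1: the prior.* A *node* is a word $v=((a_1,c_1),\dots,(a_j,c_j))$ with $0\le j\le k$ and $a_t,c_t\in\{-1,1\}$. Write $v_t$ for its prefix of length $t$. Draw independent $p_v$, uniform on $[-1,1]$, for all nodes.

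Given these parameters, draw independent signs $\omega(v)$ with means $p_v$. Define a score and its mean by
$$Y(\omega,v)=\sum_{t=1}^j\big(a_t\,\omega(v_{t-1})-c_t\big),\qquad G(v)=\sum_{t=1}^j\big(a_t\,p_{v_{t-1}}-c_t\big).$$
Call $\omega$ *active* at $v$ if $Y(\omega,v_t)\le2L+2$ for all $t\le j$. Set $x(v)=\omega(v)$ if $\omega$ is active at $v$, and $x(v)=0$ otherwise. Let $\mathcal D$ be the law of the table $x$.

Whether a table is active at $v$ is determined by its visible entries at the strict prefixes of $v$. If it is active, these entries also determine its score. The likelihood of a possible table is therefore
$$\prod_{v:\,x(v)\ne0}\frac{1+x(v)p_v}{2}.\tag{5}$$

*Step 2: the analyst.* The analyst starts at the empty word and takes $k$ steps. At node $v$ it asks two queries:
$$q_v(x)=x(v),\qquad q'_v(x)=\mathbf 1[x(v)\ne0]\,\mathrm{sign}\,Y(\omega,v).$$
Both are functions of $x$. It then appends $(a,c)$ to $v$, where $a$ and $c$ are the signs of the two answers. From now on, $v_0,\dots,v_k$ denotes the resulting path. Let $\mathcal E$ be the event that all answers have error at most $1/100$.

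*Step 3: accurate answers center the score.* Fix the parameters and any node $v$. By Kolmogorov's maximal inequality, a fresh $\omega$ satisfies
$$|Y(\omega,u)-G(u)|\le L\quad\text{for all prefixes }u\text{ of }v\tag{6}$$
with probability at least $1-k/L^2=15/16$. This is a property of $\mathcal D$ at every node, so it applies to the nodes on the path.

We show by induction that $|G(v_t)|\le L+2$ for all $t$, on $\mathcal E$. Suppose that this holds up to $t$. Every $\omega$ satisfying (6) at $v_t$ is then active there.

- If $G(v_t)>L$, then $\mathbb E_{\mathcal D}q'_{v_t}\ge7/8$. Hence $c_{t+1}=1$, and the next increment of $G$ lies in $[-2,0]$.
- If $G(v_t)<-L$, then similarly $c_{t+1}=-1$, and the increment lies in $[0,2]$.
- Otherwise $|G(v_t)|\le L$, and the increment has absolute value at most two.

This completes the induction. In particular, on $\mathcal E$, at least $15/16$ of the population is active at every node of the path.

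*Step 4: accurate answers correlate with the means.* Activity at $v$ is independent of $\omega(v)$. So $\mathbb E_{\mathcal D}q_v$ equals $p_v$ times the active mass. On $\mathcal E$, the sign $a_t$ can therefore differ from that of $p_{v_{t-1}}$ only if $|p_{v_{t-1}}|\le16/1500$. Thus
$$a_t\,p_{v_{t-1}}\ge|p_{v_{t-1}}|-1/40.$$
Let $\mathcal E'$ be the event that $\sum_{t\le k}|p_{v_{t-1}}|\ge k/20$ along every possible path. There are $4^k$ paths, and each $|p_v|$ is uniform on $[0,1]$. Hence
$$\mathbb P(\mathcal E'^{\,c})\le4^k\frac{(k/20)^k}{k!}\le(e/5)^k.$$
On $\mathcal E\cap\mathcal E'$,
$$\sum_{t=1}^ka_t\,p_{v_{t-1}}\ge k/40.\tag{7}$$

*Step 5: the samples cannot supply this correlation.* Let $x_1,\dots,x_n$ be the samples, and let $m_t$ be the number that are active at $v_{t-1}$. Set
$$\Phi=\sum_{t=1}^ka_t\Big(\sum_{i=1}^nx_i(v_{t-1})-(m_t+2)\,p_{v_{t-1}}\Big).$$
Condition on the samples and the mechanism's randomness. Since the analyst is public, this fixes the whole path. By (5), the parameters on the path are independent, and each $(1+p_v)/2$ has a Beta posterior. The posterior mean of $p_{v_{t-1}}$ is $\sum_ix_i(v_{t-1})/(m_t+2)$, and its posterior variance is at most $1/(m_t+3)$. Therefore
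$$\mathbb E\Phi^2\le k(n+2).\tag{8}$$

Among $v_0,\dots,v_{k-1}$, sample $i$ is active on an initial segment $v_0,\dots,v_{t_i-1}$. Let $\omega_i$ be its underlying table of signs. Regrouping the terms of $\Phi$ gives
$$\Phi=\sum_{i=1}^n\big(Y(\omega_i,v_{t_i})-G(v_{t_i})\big)-2\sum_{t=1}^ka_t\,p_{v_{t-1}}.$$
Activity at $v_{t_i-1}$ implies $Y(\omega_i,v_{t_i})\le2L+4$. By Step 3 and (7), on $\mathcal E\cap\mathcal E'$,
$$\Phi\le n(3L+6)-\frac k{20}\le18n\sqrt k-\frac k{20}=-\frac k{40}.$$
Chebyshev's inequality and (8) now give
$$\mathbb P(\mathcal E)\le\frac{1600(n+2)}{k}+(e/5)^k<0.01.\qquad\square$$

## 6. Discussion

In a large state space, $n$ samples support $\tilde\Theta(n^2)$ steps of near-optimal control in the worst case. The limit persists when every sample supplies a transition at every state–action pair, the dynamics are known, and no planning is needed. It comes from the information that good actions necessarily reveal. Measuring this information in the trajectory gives the correct rate, and a softmax policy attains it.

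Our results determine the dependence on $H$ and $|\mathcal S|$ up to logarithmic factors, at fixed accuracy and span. They do not determine the optimal dependence on $\epsilon$ and $B$, and the exponents in Theorem 3 are unlikely to be sharp.

The hard instances also have very large noise alphabets, since a sample is a table of exponential size. It would be useful to know how small the alphabet can be, and which structured control problems avoid the lower bound. Finally, a controller that keeps observing complete noise samples receives new data, so Theorem 4 does not apply to it.

## Appendix A. Related Work

### Appendix A.1. Batch Reinforcement Learning and Data-Driven Control

Analyses of batch RL with function approximation typically combine a complexity measure with concentrability [4,5,20]. Munos and Szepesvári [20] compare fitted value iteration with fresh and with reused samples. Models with known dynamics and sampled noise appear in policy search, stochastic programming and MDPs with exogenous inputs [6–8]. Sparse sampling [9] removes the dependence on the state space by drawing new samples for each decision. We know of no earlier lower bound that grows polynomially with the horizon in this model at span zero.

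### Appendix A.2. Adaptive Data Analysis

Section 3 applies established ideas to the closed loop. The softmax rule is the exponential mechanism [21]. The square-root saving from private composition is due to [10,11], and the passage from stability to mutual information follows [1,12].

Our lower bounds share the outline of [13,14]: identify the samples with a fingerprinting score [18], and then exclude them. Those works prevent the mechanism from using an excluded sample by encrypting the queries. Elder [15] proved polynomial lower bounds without information asymmetry for particular families of posterior-based mechanisms. The work [16] treats all efficient mechanisms, and shows that balanced attacks with the structure of the earlier ones imply key agreement. Theorem 5 does not conflict with this, because our analyst never knows anything that the mechanism does not.

The new ingredients are erasure built into the distribution, and centering of the score from public information alone.

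### Appendix A.3. Information-Theoretic Study of Generalization

The bounds of [1–4] measure the information in a learned hypothesis. Futami and Fujisawa [22] extend conditional mutual information bounds to sequential decision making. Here the training data are i.i.d., and the adaptivity arises at deployment. Fingerprinting gives information lower bounds in stochastic convex optimization [23,24], and Proposition 1 follows that approach.
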